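# A Short Proof of the Subgradient Complexity Bounds for Trilevel Hierarchical Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider three nested generalized variational inequalities on a compact convex set, with locally bounded maximal monotone mappings and a Hölder-type error bound of order $\mathcal M\in(0,1]$ at the bottom level. Lampariello, Sagratella and Sasso showed that a regularized projected averaged subgradient method, with suitable parameters, converges subsequentially and brings all three Minty gaps below $\delta$ in $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$ iterations. We give a short, self-contained proof based on one telescoping sum and one case distinction. It recovers their approximation bounds, convergence theorem and rates, with the same or smaller constants. With other parameters, the argument also gives complexity $\mathcal O(\delta^{-4/\mathcal M})$. For $\mathcal M=1$ this replaces $\mathcal O(\delta^{-8})$ by $\mathcal O(\delta^{-4})$, provided that the middle-level weight is held below an explicit threshold.

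**Keywords:** Generalized variational inequality; trilevel problem; Tikhonov regularization; error bound; iteration complexity.

## 1 Introduction

In a hierarchical Generalized Variational Inequality (GVI), each level selects among the solutions of the level below. Since these solution sets are not available for projection, Tikhonov-like methods step along a weighted sum of the mappings of all levels.

For two levels, averaged methods of this kind are analyzed in [6, 7, 8], with complexity $\mathcal O(\delta^{-4})$ in the multivalued setting of [8]. Extragradient schemes are faster for Lipschitz mappings [5, 11]. Minimization with more levels is studied in [3, 12]. The trilevel GVI was treated by Lampariello, Sagratella and Sasso [9], and theirs is the only proof we know of the results in question. They run a separate distance recursion for each level. At the top level they discard the nonnegative contribution of the bottom mapping. They then control the middle mapping through a further recursion, which is raised to the power $\mathcal M$, averaged by Jensen's inequality, telescoped and split by subadditivity.

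Our aim is to prove their main results [9, Theorems 4–6, 8 and 9] without this detour. We keep the discarded term, because it compensates for the middle mapping at each single iterate. One summation then serves all three levels, and two of the five terms in the top-level bound of [9] disappear. Apart from elementary inequalities, the only outside result we use is von Neumann's minimax theorem.

The ingredients have precedents. Balancing the growth of a lower level against the next level goes back to Cabot [3] and to Attouch and Czarnecki [1], and it underlies the penalty analysis in [4]. For bilevel variational inequalities it appears in [5, Remark 3.2] and, closest to our Lemma 4, in [2, Section 1.3 and Lemma 2.1(iv)]. The summation in Lemma 3 is the usual regret estimate for online gradient descent [13]. A constant regularization weight under sharpness is used in [11]. Our contribution is to show that these ideas reduce the trilevel analysis to a few lines and improve its rate.

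Section 2 sets up the problem and the method. Section 3 proves the approximation bounds, and Section 4 deduces convergence and complexity. Section 5, which is not needed for the results of [9], obtains the better rate. The appendices prove two standard facts.

## 2 Problem Definition

For $S:\mathbb R^n\rightrightarrows\mathbb R^n$ and $K\subseteq\mathbb R^n$, define the solution set and the Minty gap function by

$$
\mathrm{SOL}(S,K)\triangleq\{y\in K:\ \exists s\in S(y)\text{ with } s^\top(v-y)\ge0\ \ \forall v\in K\},
$$

$$
\Gamma^{S,K}(y)\triangleq\sup_{v\in K,\ s\in S(v)}s^\top(y-v).
$$

Given $F,G,T:\mathbb R^n\rightrightarrows\mathbb R^n$ and $Y\subseteq\mathbb R^n$, let

$$
Y_1\triangleq\mathrm{SOL}(F,Y),\qquad Y_2\triangleq\mathrm{SOL}(G,Y_1),\qquad Y_3\triangleq\mathrm{SOL}(T,Y_2).
$$

The trilevel GVI asks for a point of $Y_3$. The hypotheses of [9] are in force throughout.

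**Assumption 1.**

- *$Y$ is a nonempty compact convex set.*
- *$F,G,T$ are maximal monotone, and are nonempty-valued and locally bounded on $Y$.*
- *For some $\beta>0$ and $\mathcal M\in(0,1]$,*

$$
\operatorname{dist}(y,Y_1)\le\beta\big(f^\top(y-v)\big)^{\mathcal M}\qquad\forall v\in Y_1,\ y\in Y,\ f\in F(y).\tag{1}
$$

Nonemptiness of the values is implicit in [9], where the algorithm requires it. The following form of Minty's lemma [10] is proved in Appendix A.

**Proposition 2.** *Let $S\in\{F,G,T\}$ and let $K\subseteq Y$ be compact and convex. A point $y\in K$ lies in $\mathrm{SOL}(S,K)$ if and only if $\Gamma^{S,K}(y)\le0$. Consequently, $Y_1,Y_2,Y_3$ are compact and convex.*

In particular, $f^\top(y-v)\ge0$ in (1). We do not assume that the sets $Y_i$ are nonempty, since this will follow from Theorem 8.

The method is that of [9], with $P_Y$ the Euclidean projection onto $Y$.

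> **Algorithm 1.** Take $y_1\in Y$ and positive nonincreasing sequences $\{\gamma_j\},\{\eta_j\},\{\zeta_j\}$. For $j=1,2,\dots$, pick $f_j\in F(y_j)$, $g_j\in G(y_j)$, $t_j\in T(y_j)$ and set
> $$h_j=f_j+\eta_jg_j+\eta_j\zeta_jt_j,\qquad y_{j+1}=P_Y(y_j-\gamma_jh_j).$$
> The $k$-th output is $z_k=\mathcal A_k[y_j]$, where
> $$\sigma_k\triangleq\sum_{j=1}^k\gamma_j,\qquad \mathcal A_k[x_j]\triangleq\frac1{\sigma_k}\sum_{j=1}^k\gamma_jx_j.$$

## 3 Approximation Bounds for Optimality

We look for tolerances such that

$$
\Gamma^{F,Y}(z_k)\le\varepsilon_k,\qquad \Gamma^{G,Y_1}(z_k)\le\varepsilon_k^{\rm Bi},\qquad \Gamma^{T,Y_2}(z_k)\le\varepsilon_k^{\rm Tri}.\tag{2}
$$

Let $D$ be the diameter of $Y$, and let $\overline F,\overline G,\overline T$ be the suprema of the norms of the elements of $F(Y),G(Y),T(Y)$. These are finite by Assumption 1. We keep the constants of [9]:

$$
\Lambda_1\triangleq\overline F^2+2\eta_1^2\overline G^2+2\eta_1^2\zeta_1^2\overline T^2,\quad
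\Lambda_2\triangleq(\overline G+\zeta_1\overline T)D,\quad
\Lambda_3\triangleq\tfrac12D^2,\quad
\Lambda_4\triangleq\overline TD.
$$

Since $(p+q+r)^2\le2p^2+4q^2+4r^2$, we have $\|h_j\|^2\le2\Lambda_1$.

The first lemma is the only place where the update rule is used.

**Lemma 3.** *For every positive nonincreasing sequence $w=\{w_j\}$, every $v\in Y$ and every $k\ge1$,*

$$
\mathcal A_k\!\left[\frac{h_j^\top(y_j-v)}{w_j}\right]\le R_k(w)\triangleq\frac{\Lambda_3}{w_k\sigma_k}+\Lambda_1\,\mathcal A_k\!\left[\frac{\gamma_j}{w_j}\right].
$$

*Proof.* Let $u_j=\Lambda_3-\frac12\|y_j-v\|^2\in[0,\Lambda_3]$ and $w_0=w_1$. Expanding the square in $\|y_{j+1}-v\|^2\le\|y_j-v-\gamma_jh_j\|^2$ gives

$$
\frac{\gamma_jh_j^\top(y_j-v)}{w_j}\le\frac{u_{j+1}-u_j+\Lambda_1\gamma_j^2}{w_j}\le\frac{u_{j+1}}{w_j}-\frac{u_j}{w_{j-1}}+\Lambda_1\frac{\gamma_j^2}{w_j}.
$$

Sum over $j\le k$ and divide by $\sigma_k$. ∎

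The second lemma is the only place where (1) is used. For $\lambda\ge0$, put

$$
\rho(\lambda)\triangleq\max\{d\in[0,D]:\ d\le\beta(\lambda d)^{\mathcal M}\},\qquad\text{so that}\quad 0\le\rho(\lambda)\le\beta(\lambda D)^{\mathcal M}.\tag{3}
$$

**Lemma 4.** *Let $v\in Y_2$, $y\in Y$, $f\in F(y)$, $g\in G(y)$, $\lambda\ge0$ and $d=\operatorname{dist}(y,Y_1)$. Then*

$$
f^\top(y-v)\ge\lambda\big(d-\rho(\lambda)\big),\qquad g^\top(y-v)\ge-\overline Gd.
$$

*Proof.* The first inequality is clear if $f^\top(y-v)\ge\lambda d$. Otherwise (1) gives $d\le\beta(\lambda d)^{\mathcal M}$. Then $d\le\rho(\lambda)$, and so $\lambda(d-\rho(\lambda))\le0\le f^\top(y-v)$.

For the second, we argue as in [9]. Take $\bar g\in G(v)$ with $\bar g^\top(u-v)\ge0$ for all $u\in Y_1$. For $u\in Y_1$ nearest to $y$, monotonicity gives

$$
g^\top(y-v)\ge\bar g^\top(y-v)\ge\bar g^\top(y-u)\ge-\overline Gd.\qquad∎
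$$

**Theorem 5.** *For every $k\ge1$, the inequalities (2) hold with*

$$
\begin{aligned}
\varepsilon_k&=R_k(1)+\Lambda_2\,\mathcal A_k[\eta_j],\\
\varepsilon_k^{\rm Bi}&=R_k(\eta)+\Lambda_4\,\mathcal A_k[\zeta_j],\\
\varepsilon_k^{\rm Tri}&=R_k(\eta\zeta)+\overline G\,\mathcal A_k\big[\rho(\overline G\eta_j)/\zeta_j\big].
\end{aligned}
$$

*Proof.* We have

$$
\begin{aligned}
h_j^\top(y_j-v)&\ \ge\ f_j^\top(y_j-v)-\Lambda_2\eta_j&&\text{for }v\in Y,\\
h_j^\top(y_j-v)/\eta_j&\ \ge\ g_j^\top(y_j-v)-\Lambda_4\zeta_j&&\text{for }v\in Y_1,\\
h_j^\top(y_j-v)/(\eta_j\zeta_j)&\ \ge\ t_j^\top(y_j-v)-\overline G\rho(\overline G\eta_j)/\zeta_j&&\text{for }v\in Y_2.
\end{aligned}
$$

The first line is the Cauchy–Schwarz inequality. The second uses, in addition, $f_j^\top(y_j-v)\ge0$. The third is Lemma 4 with $\lambda=\overline G\eta_j$: the distance cancels, leaving $(f_j+\eta_jg_j)^\top(y_j-v)\ge-\eta_j\overline G\rho(\overline G\eta_j)$.

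By monotonicity, the three lines remain true when $f_j,g_j,t_j$ on the right are replaced by any fixed elements of $F(v),G(v),T(v)$. The right-hand sides are then affine in $y_j$. Apply $\mathcal A_k$, and use Lemma 3 with $w=1$, $\eta$ and $\eta\zeta$, respectively. ∎

**Remark 6.** The tolerances $\varepsilon_k$ and $\varepsilon_k^{\rm Bi}$ are exactly those of [9, Theorems 4 and 5]. For the third, (3), the bound $\overline GD\le\Lambda_2$ and the concavity of $x\mapsto x^{\mathcal M}$ give

$$
\varepsilon_k^{\rm Tri}\le R_k(\eta\zeta)+\overline G\beta\Lambda_2^{\mathcal M}\Big(\mathcal A_k\big[\eta_j\zeta_j^{-1/\mathcal M}\big]\Big)^{\mathcal M}.\tag{4}
$$

In the notation of [9], the right-hand side is $\Lambda_3\Psi_1^k+\Lambda_1\Psi_2^k+\overline G\beta\Lambda_2^{\mathcal M}\Psi_5^k$. This is the tolerance of [9, Theorem 6] without its nonnegative terms in $\Psi_3^k$ and $\Psi_4^k$. We use concavity only to match the constants of [9].

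## 4 Convergence and Complexity Results

We need four of the eleven conditions in [9, Assumption 7], namely ii)(c), iii)(e), iii)(b) and iii)(a).

**Assumption 7.** *As $k\to\infty$,*

$$
\zeta_k\to0,\qquad \frac{\eta_k^{\mathcal M}}{\zeta_k}\to0,\qquad \frac{\gamma_k}{\eta_k\zeta_k}\to0,\qquad \eta_k\zeta_k\sigma_k\to\infty.
$$

**Theorem 8.** *Under Assumption 7, every limit point of $\{z_k\}$ belongs to $Y_3$.*

*Proof.* The assumption forces $\eta_k\to0$ and $\sigma_k\to\infty$. By Lemma 12(a) in Appendix B, $\mathcal A_k$ sends null sequences to null sequences. Since

$$
R_k(1)\le\eta_1R_k(\eta)\le\eta_1\zeta_1R_k(\eta\zeta)\tag{5}
$$

and $\rho(\overline G\eta_j)=\mathcal O(\eta_j^{\mathcal M})$, all three tolerances tend to zero.

Each gap function is a supremum of affine functions, hence lower semicontinuous. So all three gaps are nonpositive at a limit point $\bar z\in Y$. Proposition 2 gives in turn $\bar z\in Y_1$, $\bar z\in Y_2$ and $\bar z\in Y_3$. ∎

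Rates follow by inserting powers of $k$ into Theorem 5.

**Theorem 9.** *Let $\gamma_k=\bar\gamma k^{-a}$, $\eta_k=\bar\eta k^{-b}$ and $\zeta_k=\bar\zeta k^{-c}$, where $\bar\gamma,\bar\eta,\bar\zeta>0$ and*

$$
0<b<a\le\tfrac12,\qquad 0<c<\min\{a-b,\mathcal Mb\}.
$$

*Write $\phi_k(p)\triangleq k^{-p}/(1-a-p)$. Then, for every $k\ge1$,*

$$
\begin{aligned}
\varepsilon_k&\le\frac{\Lambda_3}{\bar\gamma\,k^{1-a}}+(\Lambda_1\bar\gamma+\Lambda_2\bar\eta)\,\phi_k(b),\\
\varepsilon_k^{\rm Bi}&\le\frac{\Lambda_3}{\bar\gamma\bar\eta\,k^{1-a-b}}+\frac{\Lambda_1\bar\gamma}{\bar\eta}\,\phi_k(a-b)+\Lambda_4\bar\zeta\,\phi_k(c),\\
\varepsilon_k^{\rm Tri}&\le\frac{\Lambda_3}{\bar\gamma\bar\eta\bar\zeta\,k^{1-a-b-c}}+\frac{\Lambda_1\bar\gamma}{\bar\eta\bar\zeta}\,\phi_k(a-b-c)+\frac{\overline G\beta(\Lambda_2\bar\eta)^{\mathcal M}}{\bar\zeta}\,\phi_k\!\left(b-\frac c{\mathcal M}\right)^{\mathcal M}.
\end{aligned}
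$$

*In particular, for*

$$
a=\frac12,\qquad b=\frac1{2(1+\mathcal M)},\qquad c=\frac{\mathcal M}{4(1+\mathcal M)},\tag{6}
$$

*all three tolerances are at most $\delta$ after $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$ iterations. For $\mathcal M=1$ this is $\mathcal O(\delta^{-8})$.*

*Proof.* Lemma 12(b) gives $\sigma_k\ge\bar\gamma k^{1-a}$, and $\mathcal A_k[j^{-p}]\le\phi_k(p)$ for $0\le p<1-a$. Substitute these bounds into Theorem 5 and (4), using $\gamma_j\le\bar\gamma j^{-b}$ in $R_k(1)$. Every argument of $\phi_k$ that occurs lies in $(0,a)\subseteq(0,1-a)$, so the three estimates follow.

Since $a\le1-a$, the smallest decay exponent is $\iota=\min\{c,\ a-b-c,\ \mathcal Mb-c\}$. Under (6), these three numbers all equal $\mathcal M/(4(1+\mathcal M))$. ∎

**Remark 10.** The parameter range is that of [9, Theorem 9], whose further condition $c<\mathcal Ma$ follows from $c<\mathcal Mb$. Let $c_1,\dots,c_{10}$ be the constants of that theorem, and let $\kappa=(1-a)/(1-2^{a-1})$. Then $\kappa\ge1$, because $1-2^{-s}\le s$ for $s\ge0$. Our eight terms, in the order displayed, have the same powers of $k$ as the terms of [9] with constants $c_1,c_2,c_4,c_3,c_5,c_6,c_7,c_{10}$. Their coefficients are at most

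$$
\frac{c_1}\kappa,\ \frac{c_2}\kappa;\qquad \frac{c_4}\kappa,\ \frac{c_3}\kappa,\ \frac{c_5}\kappa;\qquad \frac{c_6}\kappa,\ \frac{c_7}\kappa,\ \frac{c_{10}}{\kappa^{\mathcal M}},
$$

where for $c_2$ we use $a-b\le1-a-b$. The terms with $c_8$ and $c_9$ are absent. Finally, (6) maximizes $\iota$, as stated in [9], because

$$
2(1+\mathcal M)\iota\le(1+\mathcal M)c+\mathcal M(a-b-c)+(\mathcal Mb-c)=\mathcal Ma\le\mathcal M/2.
$$

The parameters of Theorem 9 satisfy Assumption 7, and $Y$ is compact. Hence Theorem 8 also shows that $Y_3\subseteq Y_2\subseteq Y_1$ are nonempty.

## 5 On a sharper use of the error bound at the bottom of the hierarchy

So far we have used only the crude estimate of $\rho$ in (3). Its definition also shows that

$$
\rho(\lambda)\le(\beta\lambda^{\mathcal M})^{1/(1-\mathcal M)}\ \text{ if }\mathcal M<1,\qquad \rho(\lambda)=0\ \text{ if }\mathcal M=1\text{ and }\beta\lambda<1.\tag{7}
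$$

This allows $\eta_k$ to decrease more slowly.

**Theorem 11.** *Let*

$$
\gamma_k=\bar\gamma k^{-1/2},\qquad \eta_k=\bar\eta k^{-(1-\mathcal M)/2},\qquad \zeta_k=\bar\zeta k^{-\mathcal M/4},
$$

*with $\bar\gamma,\bar\eta,\bar\zeta>0$. If $\mathcal M=1$, assume also that $\bar\eta\beta\overline G<1$. Then there is a constant $C$, independent of $k$, such that*

$$
\max\big\{\Gamma^{F,Y}(z_k),\ \Gamma^{G,Y_1}(z_k),\ \Gamma^{T,Y_2}(z_k),\ \operatorname{dist}(z_k,Y_1)\big\}\le Ck^{-\mathcal M/4}.
$$

*Thus all three gaps are at most $\delta$ after $\mathcal O(\delta^{-4/\mathcal M})$ iterations, and every limit point of $\{z_k\}$ belongs to $Y_3$.*

*Proof.* Fix $L>\overline G$, with $\bar\eta\beta L<1$ if $\mathcal M=1$. By (7), both $\rho(\overline G\eta_j)$ and $\rho(L\eta_j)$ are $\mathcal O(j^{-\mathcal M/2})$. Therefore each of

$$
\frac1{\eta_j\zeta_j\sigma_j},\qquad \frac{\gamma_j}{\eta_j\zeta_j},\qquad \zeta_j,\qquad \frac{\rho(\overline G\eta_j)}{\zeta_j},\qquad \rho(L\eta_j)
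$$

is $\mathcal O(j^{-\mathcal M/4})$. By Lemma 12(b), their averages are $\mathcal O(k^{-\mathcal M/4})$. Theorem 5 and (5) now show that $\varepsilon_k^{\rm Bi}$ and $\varepsilon_k^{\rm Tri}$ are $\mathcal O(k^{-\mathcal M/4})$.

For the bottom level, fix $v\in Y_2$ and let $d_j=\operatorname{dist}(y_j,Y_1)$. Lemma 4 with $\lambda=L\eta_j$ gives

$$
h_j^\top(y_j-v)/\eta_j\ge(L-\overline G)d_j-L\rho(L\eta_j)-\Lambda_4\zeta_j.
$$

Lemma 3 and the convexity of the distance to $Y_1$ yield

$$
(L-\overline G)\operatorname{dist}(z_k,Y_1)\le\varepsilon_k^{\rm Bi}+L\,\mathcal A_k[\rho(L\eta_j)]=\mathcal O(k^{-\mathcal M/4}).
$$

The function $\Gamma^{F,Y}$ is $\overline F$-Lipschitz and nonpositive on $Y_1$, so $\Gamma^{F,Y}(z_k)\le\overline F\operatorname{dist}(z_k,Y_1)$. The claim on limit points follows as in Theorem 8. ∎

For $\mathcal M=1$, the complexity $\mathcal O(\delta^{-4})$ has the same order as the bilevel bound of [8], but choosing $\bar\eta$ requires an upper estimate of $\beta\overline G$. We do not claim that the exponent $4/\mathcal M$ is optimal.

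## A Generalized Variational Inequality Properties

*Proof of Proposition 2.* Suppose that $s_y\in S(y)$ certifies $y\in\mathrm{SOL}(S,K)$. Monotonicity gives $s^\top(y-v)\le s_y^\top(y-v)\le0$ for all $v\in K$ and $s\in S(v)$. Hence $\Gamma^{S,K}(y)\le0$.

Conversely, suppose that $\Gamma^{S,K}(y)\le0$. By maximality, $(x,s)$ lies in the graph of $S$ exactly when $(s-s')^\top(x-x')\ge0$ for all $(x',s')$ in the graph. So the graph is closed, and the nonempty bounded set $S(y)$ is compact and convex.

Fix $v\in K$, and for $\tau\in(0,1]$ choose $s_\tau\in S(y+\tau(v-y))$. The hypothesis gives $s_\tau^\top(v-y)\ge0$. The $s_\tau$ are bounded, so they have a cluster point $s$ as $\tau\downarrow0$. It satisfies $s\in S(y)$ and $s^\top(v-y)\ge0$.

Von Neumann's minimax theorem states that minimum and maximum commute for a biaffine function on a product of nonempty compact convex sets. Therefore

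$$
\max_{s\in S(y)}\min_{v\in K}s^\top(v-y)=\min_{v\in K}\max_{s\in S(y)}s^\top(v-y)\ge0,
$$

which means $y\in\mathrm{SOL}(S,K)$.

It follows that $\mathrm{SOL}(S,K)$ is the intersection of $K$ with a family of closed convex sets. Apply this successively to $(F,Y)$, $(G,Y_1)$ and $(T,Y_2)$. ∎

## B Technical Results

**Lemma 12.**

*(a) If $\sigma_k\to\infty$ and $x_j\to0$, then $\mathcal A_k[x_j]\to0$.*

*(b) If $\gamma_j=\bar\gamma j^{-a}$ with $0<a<1$, then $\sigma_k\ge\bar\gamma k^{1-a}$, and $\mathcal A_k[j^{-p}]\le k^{-p}/(1-a-p)$ for $0\le p<1-a$.*

*Proof.* (a) For every $m$ we have $|\mathcal A_k[x_j]|\le\sigma_k^{-1}\sum_{j\le m}\gamma_j|x_j|+\sup_{j>m}|x_j|$. Let $k\to\infty$, and then $m\to\infty$.

(b) Use $\sigma_k\ge k\gamma_k$ and $\sum_{j\le k}j^{-a-p}\le\int_0^kx^{-a-p}\,dx$. ∎
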